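# Fitting models to data streams under information divergences

Claude

*Autonomous unpublished manuscript*

**Abstract** The Hellinger, Jensen–Shannon and Kullback–Leibler divergences between two data streams have no multiplicative approximation in sublinear space (Guha, Indyk and McGregor, Mach. Learn. 72:5–19, 2008). A main reason to want such approximations is to select the model closest to a stream. We show that the selection can be made anyway, for every finite class of models known in advance. We bound space and passes and do not restrict running time.

Our first result is a zero–one law for all monotone decomposable divergences on count vectors. A single quadratic growth condition decides whether a polylogarithmic approximation to the best model can be found with polylogarithmic space and passes. Our second result determines the number of passes for the three divergences above. For streams of length $m$, a domain of polynomial size, and $N$ models whose probabilities are positive fractions with polynomial denominators, $\log_2\log m-\log_2\log\log m+O(1)$ passes find a $(1+\epsilon)$-optimal model in $\log N\cdot\mathrm{poly}(\epsilon^{-1},\log m)$ bits. For fixed $\epsilon$, this number of passes is optimal up to an additive constant, even for histograms.

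**Keywords** Information divergences · Data stream model · Model selection · Pass complexity · Communication complexity

## 1 Introduction

A sketch for a distance is also a tool for learning. The sketches of Alon et al. (1999) and Indyk (2006) estimate the $\ell_2$ or $\ell_1$ distance from a stream to any vector. With $O(\log N)$ repetitions, they identify a nearly closest member of any class of $N$ models. Streaming algorithms for histograms build on this principle (Gilbert et al. 2002). We study the same task when closeness is measured by an information divergence.

**Definition 1** (Fitting) A stream of $m$ items from $[n]$ defines a count vector $\mathbf x$ and a distribution $p=\mathbf x/m$. Let $d_\phi(p,q)=\sum_i\phi(p_i,q_i)$, and let $Q$ be a class of $N\ge2$ models, fixed before the stream is read. Put $\mathrm{OPT}=\min_{q\in Q}d_\phi(p,q)$. An *$\alpha$-fit* is a model $\hat q\in Q$ with $d_\phi(p,\hat q)\le\alpha\,\mathrm{OPT}$. When the models are count vectors, $\mathbf x$ takes the place of $p$.

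Space means the number of bits carried from one stream item to the next. An algorithm may consult $Q$ and $\phi$ freely, and must succeed with probability $3/4$.

Model fitting was a stated motivation of Guha et al. (2008), who asked which distances can be sketched. Their Shift Invariance Theorem rules out sketches when the cost of a discrepancy depends strongly on where it occurs. This excludes the usual information divergences, and so the principle above cannot be applied to them. It leaves open whether fitting is itself hard. For Kullback–Leibler, this is the question of whether maximum likelihood can be carried out in small space, with an error relative to the lack of fit of the best model.

**The divergences** An $f$-divergence has $\phi(x,y)=xf(y/x)$, where $f$ is convex and $f(1)=0$. We take $f$ to be positive away from $1$. A Bregman divergence has $\phi(x,y)=F(x)-F(y)-(x-y)F'(y)$, where $F$ is strictly convex. Wherever they are finite, both are monotone in the following sense.

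**Definition 2** (Growth constant) A function $\phi:\mathbb N^2\to[0,\infty)$ is a *monotone divergence* if it vanishes exactly on the diagonal and does not decrease when either argument moves away from the other. Its *growth constant* $K_\phi(M)$ is the least $K$ such that

$$\phi(x',y')\le K\left(\frac{\operatorname{diam}\{x,y,x',y'\}}{|x-y|}\right)^2\phi(x,y)\tag{1}$$

for all $x,y,x',y'\in\{0,\dots,M\}$ with $x\ne y$.

Shift invariance asks that a gap cost the same wherever it is moved. Condition (1) lets the cost change by the square of the distance moved, measured in units of the gap. To count passes we need a finer description.

**Definition 3** (Type) For $1\le b\le a\le2$, let

$$\rho(x,y)=\frac{|x-y|^a}{\max(x,y)^{a-b}},\qquad \theta=\frac ba,\qquad\lambda=1-\theta,$$

with $\rho(0,0)=0$. Let $X,Y\subseteq[0,1]$ be intervals containing the data and model entries respectively. We say that $\phi$ has *type $(a,b)$* and *distortion $\kappa$* if $\rho\le\phi\le\kappa\rho$ on $X\times Y$. An *$(\alpha,\nu)$-fit* is a model $\hat q$ with

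$$d_\phi(p,\hat q)\le\alpha\max\{\mathrm{OPT},\ \nu\|p\|_b^b\}.$$

Hellinger, Jensen–Shannon, triangle and Kullback–Leibler have type $(2,1)$, so that $\lambda=1/2$ and $\|p\|_b^b=1$. Kullback–Leibler has distortion $O(\log M)$ when the model entries are at least $1/M$. The shift-invariant measures $\ell_1$ and $\ell_2^2$ have $\lambda=0$.

**Earlier work** Research since Guha et al. (2008) has concentrated on estimating distances. Abdullah et al. (2016) sketch several divergences when each coordinate arrives already aggregated. Andoni et al. (2018) characterize the sketchable norms. Braverman and Ostrovsky (2010) and Braverman et al. (2016) prove zero–one laws for sums $\sum_i g(x_i)$, where quadratic growth is also the threshold. The latter paper treats likelihoods that apply one function to every coordinate. Lie and Munteanu (2024) prove near-linear lower bounds for summaries of Poisson regression losses, and construct coresets under a condition on the data. Chen et al. (2022) separate one pass from two for histograms under a support-aware $\ell_1$ error.

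For a general class under Hellinger divergence, we know of two earlier approaches with space logarithmic in $N$. Fitting in $\ell_1$ gives divergence $O(\sqrt{\mathrm{OPT}})$. Storing $O(\nu^{-1}\log N)$ random items and applying robust tests (Birgé 2006) gives an $(O(1),\nu)$-fit.

**Our contributions** Section 3 characterizes the divergences that permit fitting.

- A monotone divergence on count vectors permits polylogarithmic approximation, for every class, with polylogarithmic space and passes if and only if $K_\phi(M)$ is polylogarithmic. On positive counts, Hellinger, Jensen–Shannon and Kullback–Leibler meet this condition, while $\chi^2$ and Itakura–Saito do not.

Section 4 shows that $\lambda$ determines the value of each pass.

- Suppose $\phi$ has type $(a,b)$, polylogarithmic distortion, and a mild continuity property (Definition 4). Then $r$ passes find a $((1+\epsilon)\alpha,\nu)$-fit in space $(1+\nu^{-\lambda^r}/\alpha)\log N$, up to factors polynomial in $\epsilon^{-1}$ and $\log(nm/\nu)$. For Hellinger, the factor $\nu^{-1}$ of sampling becomes $\nu^{-1/2},\nu^{-1/4},\nu^{-1/8},\dots$.
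- For the four divergences of type $(2,1)$ above, we prove a lower bound that matches this for one pass. It also shows that, for each fixed $r$, an $(r+1)$st pass saves a polynomial factor in space. In polylogarithmic space, it determines the number of passes up to an additive constant. The same holds for the Bregman divergences of $z^b$ with $1<b<2$.

Every pass of our algorithms maintains a linear sketch. They therefore allow deletions, and work on distributed streams with one round per pass. The lower bounds use only insertions.

The algorithms use CountSketch (Charikar et al. 2002) and precision sampling (Andoni et al. 2011; Jowhari et al. 2011). Sampling the residual of a coarse solution is familiar from regression (Dasgupta et al. 2009), as are sketches for Huber losses (Clarkson and Woodruff 2015). A doubly logarithmic number of adaptive rounds also arises in sparse recovery (Indyk et al. 2011). Our main step is to use the current model to build a shift-invariant substitute for the divergence. The pass lower bound encodes tree pointer jumping in a histogram whose nested scales hide one another.

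## 2 Preliminaries

### 2.1 Stability

Sketches recover coordinates only approximately, so we need to control the effect of a small error.

**Definition 4** A divergence is *$(\xi,\beta)$-stable* if $|x'-x|\le\xi|x-y|$ implies $\beta^{-1}\phi(x,y)\le\phi(x',y)\le\beta\phi(x,y)$. It is *regular* if, for some constant $c$, it is $((\epsilon/2)^c,1+\epsilon)$-stable for every $\epsilon\in(0,1)$.

**Lemma 5** *After scaling by constants, the following divergences are regular and have the stated type.*

1. *Hellinger, Jensen–Shannon and triangle: type $(2,1)$ with $\kappa=O(1)$.*
2. *Kullback–Leibler, written as $x\ln(x/y)-x+y$, with $Y=[1/M,1]$: type $(2,1)$ with $\kappa=O(\log M)$.*
3. *The Bregman divergence of $z^b$, for fixed $1<b\le2$: type $(2,b)$ with $\kappa=O(1)$.*

*In each case $\phi\ge\rho$ everywhere, and $\phi=O(\rho)$ when $1/2\le x/y\le2$.*

*Proof* We have $\phi(x,y)=y^bG(x/y)$, where $G(u)$ is, in order,

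$$(\sqrt u-1)^2,\quad u\ln\tfrac{2u}{1+u}+\ln\tfrac2{1+u},\quad\tfrac{(u-1)^2}{u+1},\quad u\ln u-u+1,\quad u^b-1-b(u-1).$$

The ratio $G(u)/\rho(u,1)$ extends to a positive continuous function on $[0,\infty)$. It has a positive finite limit at infinity, except for Kullback–Leibler, where it grows like $\ln u$. This gives the comparisons with $\rho$.

Let $|u'-u|\le\xi|u-1|$ with $\xi\le1/2$. On $[1/4,\infty)$, each $G$ satisfies $|(u-1)G'(u)|=O(G(u))$. Hence $|\ln G(u')-\ln G(u)|=O(\xi)$ when $u\ge1/2$ and $u\ne1$. If $u<1/2$, both points lie in $[0,3/4]$, where $G$ is Hölder continuous and bounded away from zero. The cases $u=1$ and $y=0$ are immediate. □

### 2.2 Sampling from a sketch

Write $V(y)=\sum_i\min(y_i^2,1)$. We need a version of CountSketch that notices when it is overloaded.

**Lemma 6** *For $V_0\ge1$ and $0<\xi\le1$ there is a linear sketch with $O(V_0\xi^{-2}\log n)$ counters such that, for every fixed $y\in\mathbb R^n$, the following hold with probability $0.99$.*

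1. *The decoder either rejects or returns $\hat y$ with $\|\hat y-y\|_\infty\le\xi$.*
2. *It does not reject if $V(y)\le V_0$.*

*Only four-wise independent hash functions are needed.*

*Proof* Let $P$ be a power of two in $[100V_0,200V_0)$. Select coordinates pairwise independently with probability $1/P$, and let $Z$ be their sum with four-wise independent signs.

If $V(y)\le V_0$, then $\Pr[|Z|\ge1]\le V(y)/P\le0.01$. This follows from a union bound for the coordinates of magnitude at least one and Chebyshev's inequality for the others.

If $V(y)\ge100P$, the selected part of $V(y)$ has mean at least $100$ and variance at most its mean. It is therefore at least $50$ with probability $0.96$. Over the signs, $E Z^4\le3(EZ^2)^2$, so the Paley–Zygmund inequality gives $\Pr[|Z|\ge1]\ge0.3$. A constant number of copies of $Z$ thus lets us accept in the first case and reject in the second, with probability $0.995$.

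Independently, run CountSketch with at least $1000P/\xi^2$ buckets per row. If $V(y)\le100P$, the argument for the first case shows that a row errs by more than $\xi$ on a given coordinate with probability at most $1/10$. Take medians over $O(\log n)$ rows. □

We apply the lemma to vectors $y_i=z_i/\zeta_i$, where $z_i$ and $1/\zeta_i$ are polynomially bounded in the parameters. Rounding $1/\zeta_i$ down to polynomial precision does not increase $V(y)$, and its effect on $y_i$ is absorbed by halving $\xi$. Counters of logarithmic length therefore suffice.

Throughout, $\bar n$ is the power of two in $[n,2n)$, and $u_1,\dots,u_n$ are pairwise independent and uniform on $\{1/\bar n,2/\bar n,\dots,1\}$. They satisfy

$$E[1/u_i]=O(\log n),\qquad\Pr[u_i\le s]=\min\{1,\lfloor\bar ns\rfloor/\bar n\}.\tag{2}$$

## 3 Fitting with many passes

In this section the data and the models are count vectors. The growth constant bounds the cost of fitting from both sides.

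**Theorem 7** (Fitting Theorem) *Let $\phi$ be a monotone divergence, let $M\ge2$, and put $K=K_\phi(M)$.*

1. *Suppose $\phi$ is $(\xi,\beta)$-stable on $\{0,\dots,M\}$ with $\xi\le1/2$, and let $0<\epsilon\le1$. For every class $Q\subseteq\{0,\dots,M\}^n$ and streams with counts at most $M$, a $(1+\epsilon)\beta^2$-fit can be found with $O(\log(nKM/\epsilon))$ passes and $\log N\cdot\mathrm{poly}(K,\beta,\xi^{-1},\epsilon^{-1},\log(nM))$ bits.*
2. *Suppose every class of at most $n$ models in $\{0,\dots,2M\}^n$ has an $r$-pass, $S$-bit algorithm that finds an $\alpha$-fit for streams with counts at most $2M$. Then $\alpha rS=\Omega(\min\{\sqrt K,\ n/M^2\})$.*

By (1), $\phi$ is always $(1/2,4K)$-stable. The first part thus gives a $32K^2$-fit with no further assumption.

*Proof of part 1* Write $D(q)=d_\phi(\mathbf x,q)$. We describe a two-pass phase that starts from a vector $g$ and a bound $\eta\ge D(g)$, with $\eta>0$. Put $\phi_i=\phi(x_i,g_i)$ and

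$$c_i(q)=\begin{cases}\phi(x_i,q_i)-\phi(g_i,q_i)&\text{if }|x_i-g_i|>\xi|g_i-q_i|,\\0&\text{otherwise.}\end{cases}$$

By stability, $\tilde D(q)=d_\phi(g,q)+\sum_ic_i(q)$ is within a factor $\beta$ of $D(q)$. When $c_i(q)\ne0$, the three values $x_i,g_i,q_i$ have diameter at most $2|x_i-g_i|/\xi$. Hence (1) gives

$$|c_i(q)|\le K'\phi_i,\qquad K'=4K/\xi^2.$$

The right side does not depend on $q$, so one sampling distribution serves all models.

Let $\gamma=\epsilon/(8\beta)$ and $T=c\gamma^2\eta/K'^2$ for a small constant $c$. Sample $i$ when $\phi_i\ge u_iT$, and let $\pi_i$ be the probability of this event. Estimate $\sum_ic_i(q)$ by the sum of $c_i(q)/\pi_i$ over the sample. By (2), the coordinates with $\pi_i=0$ cause a bias of at most $K'T$. If $0<\pi_i<1$, then $\pi_i\ge\phi_i/(2T)$, so the variance is at most $2K'^2T\eta$. The error is therefore at most $\gamma\eta$ with probability $0.99$.

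To obtain the sample, define

$$\zeta_i=\min\{|x'-g_i|:x'\in\{0,\dots,M\},\ \phi(x',g_i)\ge u_iT\},\qquad y_i=(x_i-g_i)/\zeta_i,$$

with $y_i=0$ if the set is empty. Every sampled coordinate has $|y_i|\ge1$. If $x'$ attains the minimum, then $\{x',x_i,g_i\}$ has diameter at most $2\max(\zeta_i,|x_i-g_i|)$. So (1) gives

$$\min(y_i^2,1)\le4K\phi_i/(u_iT).$$

By (2) and Markov's inequality, $V(y)\le V_0=O(K(\eta/T)\log n)$ with probability $0.99$.

In the first pass, apply Lemma 6 with accuracy $1/4$ and list the coordinates with $|\hat y_i|\ge3/4$. This list contains the sample and has at most $4V_0$ entries. In the second pass, count the listed coordinates exactly. This determines the sample, its probabilities $\pi_i$, and the estimate for every $q$. If the decoder rejects or the list is too long, use an arbitrary estimate.

Medians of $O(\log(N/\delta))$ parallel repetitions give values $\hat D(q)$ that, with probability $1-\delta$, are all within $\gamma\eta$ of $\tilde D(q)$. Let $g'$ minimize $\hat D$, and set $\eta'=\beta(\hat D(g')+\gamma\eta)$. Then

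$$D(g')\le\eta'\le\beta^2\mathrm{OPT}+\epsilon\eta/4.$$

Let $\mu$ be the least positive value of $\phi$ on $\{0,\dots,M\}^2$. By (1), we may start from $g=0$ and $\eta=nKM^2\mu$. After each phase, round $\eta'$ up to a multiple of $\epsilon\mu/10$, and stop if it is zero. After $O(\log(nKM/\epsilon))$ phases,

$$D(g)\le(1+\epsilon/3)\beta^2\mathrm{OPT}+\epsilon\mu/2.$$

Every value of $D$ is either zero or at least $\mu$, so $g$ is the required fit. Choose $\delta$ small enough for a union bound over the phases. □

*Proof of part 2* In $t$-party SET-DISJOINTNESS, the players hold sets $A_1,\dots,A_t\subseteq[n']$. The sets are either pairwise disjoint, or have one common element and are otherwise disjoint. Deciding which with probability $3/4$ requires $\Omega(n'/t)$ bits on a shared blackboard (Gronemeier 2009).

For an interval $J=[x,y]$, let $\Phi^-(J)$ and $\Phi^+(J)$ be the smaller and the larger of $\phi(x,y)$ and $\phi(y,x)$. Fix a large integer constant $C$. We may assume $4CrSM^2\le n$, since otherwise the conclusion holds.

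Let $I,J\subseteq[0,2M]$ be intervals with integer endpoints and positive lengths that meet in exactly one point. We claim that

$$\Phi^+(I)\le C\alpha rS\,t^2\,\Phi^-(J),\qquad t=\lceil(|I|+|J|)/|J|\rceil.\tag{3}$$

Let $e$ and $e'$ be the outer endpoints of $J$ and $I$ respectively. Write $|e'-e|=\ell_1+\dots+\ell_t$ with integers $1\le\ell_h\le|J|$. Take an instance with $n'=CrSt^2\le n$, and keep all other coordinates zero in both data and models.

If $e'>e$, start each $i\in[n']$ with $e$ copies, and let player $h$ add $\ell_h$ copies of each $i\in A_h$. If $e'<e$, start with $e'$ copies, and let player $h$ add $\ell_h$ copies of each $i\notin A_h$. In both cases a common element has count $e'$, and all other counts lie in $J$.

By monotonicity, one endpoint $y$ of $J$ satisfies $\phi(x,y)\le\Phi^-(J)$ for all $x\in J$. Let the model $q^j$ equal $e'$ at $j$ and $y$ elsewhere in $[n']$. If $j^*$ is a common element, then

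$$D(q^{j^*})\le n'\Phi^-(J),\qquad D(q^j)\ge\phi(e',y)+\phi(x_j,e')\ge\Phi^+(I)\quad(j\ne j^*).$$

If (3) failed, every $\alpha$-fit would identify $j^*$. The players could simulate the algorithm and then check its answer with one bit each. This costs $rtS+t\le2n'/(Ct)$ bits, a contradiction for large $C$. The claim follows.

Now take $x,y,x',y'$ as in (1). Let $H=[h-\Delta,h]$ be their convex hull, and let $J$ be the interval between $x$ and $y$. Put $H'=[h,h+\Delta]$, $I=[\max(x,y),h+\Delta]$ and $K_1=C\alpha rS$. Apply (3) to the pair $H,H'$, where $t=2$, and to the pair $I,J$, where $t\le3\Delta/|J|$. Since $H'\subseteq I$,

$$\phi(x',y')\le\Phi^+(H)\le4K_1\Phi^-(H')\le4K_1\Phi^+(I)\le36K_1^2(\Delta/|J|)^2\phi(x,y).$$

Thus $K\le36K_1^2$. □

Call $\phi$ *fittable* if, for all $n$, $M$ and $Q\subseteq\{0,\dots,M\}^n$, streams with counts at most $M$ can be fitted with approximation factor, space and passes all polynomial in $\log(nMN)$.

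**Corollary 8** (Zero–one law) *A monotone divergence is fittable if and only if $K_\phi(M)=(\log M)^{O(1)}$.*

*Proof* Use part 1 of Theorem 7 for sufficiency, and part 2 with $n=M^3$ for necessity. □

In the next two corollaries all counts start at one, so that the divergences are finite. Note that $\rho$ satisfies (1) with $K=1$. Indeed, if the four points have convex hull $[h-\Delta,h]$, then

$$\rho(x',y')\le\Delta^a/h^{a-b}\le(\Delta/|x-y|)^a\rho(x,y).$$

**Corollary 9** ($f$-divergences) *Let $f$ be twice differentiable, with $f''>0$ and $f(1)=f'(1)=0$. Its divergence on positive counts is fittable if and only if $\omega(M)=\max\{f(M)/M,\ f(1/M)\}$ is polylogarithmic.*

*Proof* Take $\rho$ of type $(2,1)$. If $1/2\le y/x\le2$, then $\phi=\Theta(\rho)$. For the other pairs in $[1,M]^2$, convexity puts $\phi/\max(x,y)$ between a positive constant and $\omega(M)$. The growth constant is therefore $O(\omega(M))$. Comparing $\phi(1,M)$ and $\phi(M,1)$ with $\phi(\lceil M/2\rceil,M)=O(M)$ shows that it is also $\Omega(\omega(M))$. □

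**Corollary 10** (Bregman divergences) *Suppose $F''(z)=\Theta(z^{b-2})$ on $[1,\infty)$ for some real $b$. Its divergence on positive counts is fittable if and only if $1\le b\le2$.*

*Proof* We have $\phi(x,y)=\int_y^x(x-z)F''(z)\,dz$. For $1\le b\le2$, this is within a factor $O(\log M)$ of $\rho$ of type $(2,b)$. For $b<1$, compare $\phi(M,1)=\Omega(M)$ with $\phi(\lceil M/2\rceil,M)=O(M^b)$ to get $K=\Omega(M^{1-b})$. For $b>2$, compare $\phi(M,1)=\Omega(M^b)$ with $\phi(2,1)$ to get $K=\Omega(M^{b-2})$. □

## 4 Fitting with few passes

We now return to distributions and write $D(q)=d_\phi(p,q)$. A phase in Sect. 3 reduced the error by a constant factor. For a divergence of type $(a,b)$, a single pass can raise the approximation ratio to the power $\lambda$. We first give the algorithm and then prove that this rate is optimal.

**Theorem 11** *Let $\phi$ be regular, of type $(a,b)$ and distortion $\kappa$. For every class of $N$ distributions, every $r\ge1$, $\alpha\ge1$ and $\epsilon,\nu\in(0,1)$, there is an $r$-pass algorithm that finds a $((1+\epsilon)\alpha,\nu)$-fit using*

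$$\left(1+\frac{\nu^{-\lambda^r}}{\alpha}\right)\log N\cdot\mathrm{poly}\big(\kappa,\epsilon^{-1},\log(nm/\nu)\big)$$

*bits.*

The substitute for $\rho(x,y)$ is a Huber-like function of $x-y$, whose scale is set by a reference value $g$.

**Lemma 12** *For $g\ge0$ and $0<t\le1$, let $w(z)=|z|^a/\max(|z|,tg)^{a-b}$, with $w(0)=0$. For all $x,y\ge0$:*

1. *If $\max(x,y)\ge tg/2$, then $\rho(x,y)\le2w(x-y)$. Otherwise $\rho(x,y)\le2t^b\rho(x,g)$.*
2. *$w(x-y)\le4t^{-(a-b)}\rho(x,y)+4\rho(x,y)^\theta\rho(x,g)^\lambda$.*

*Proof* Put $h=\max(x,y)$ and $z=|x-y|\le h$, and recall that $0\le a-b\le1$. If $h\ge tg/2$, then $\max(z,tg)\le2h$, which gives the first bound. Otherwise $\rho(x,y)\le(tg/2)^b$, while $x<g/2$ gives $\rho(x,g)\ge2^{-a}g^b$. This proves part 1.

For part 2 there are three cases.

- If $h\le4g$, then $w(z)\le(4/t)^{a-b}\rho(x,y)$.
- If $x\le h/2$, then $z\ge h/2$, so $w(z)\le z^b\le2\rho(x,y)$.
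- Otherwise $x>h/2>2g$, so $\rho(x,g)\ge2^{-a}x^b\ge h^b/16$. Since $\lambda\le1/2$, we get $w(z)\le z^b=\rho(x,y)^\theta h^{b\lambda}\le4\rho(x,y)^\theta\rho(x,g)^\lambda$. □

The next lemma describes one pass. Its estimates are upper bounds on the divergence, and they are accurate for good models.

**Lemma 13** *Let $\phi$ be as in Theorem 11. Suppose we are given a nonnegative vector $g$ and numbers $0<v\le\tau\le\eta$ with $d_\rho(p,g)\le\eta$. Put $\Gamma=v^\theta\eta^\lambda/\tau$. There is a linear sketch of $p$ with*

$$(1+\Gamma^{1/\theta})\log(1/\delta)\cdot\mathrm{poly}(\kappa,\epsilon^{-1},\log n)$$

*counters that yields, for any fixed model $q$, a value $U(q)\in[0,\infty]$ such that with probability $1-\delta$:*

1. *$U(q)\ge D(q)$;*
2. *if $D(q)\le v$, then $U(q)\le D(q)+\epsilon\tau$.*

*If $g=0$, the factor $1+\Gamma^{1/\theta}$ may be replaced by $1+\Gamma$, and property 1 holds even if $d_\rho(p,g)>\eta$.*

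*Proof* We take $\epsilon$ small and rescale it at the end. Let $\xi\le\epsilon$ be such that $\phi$ is $(\xi,1+\epsilon)$-stable and $\xi^{-1}=\mathrm{poly}(\epsilon^{-1})$. Put

$$T=\epsilon^2\tau/\kappa,\qquad t=\big(\epsilon\tau/(\kappa\eta)\big)^{1/b},$$

except that $t=1$ if $g=0$. Let $w_i$ be the function of Lemma 12 for $g_i$. It is continuous and strictly increasing in $|z|$, and $w_i(cz)\le c^2w_i(z)$ for $c\ge1$.

Define $\zeta_i>0$ by $w_i(\zeta_i)=u_iT$. Sketch the vector $(p_i/\zeta_i)_i$ by Lemma 6, with accuracy $\xi/2$ and a capacity $V_0$ chosen below. This is done by sketching the counts and dividing by $m$ at the end. Given $q$, put $z=p-q$. By linearity we obtain the sketch of the vector $y_i=z_i/\zeta_i$.

*Good models are not rejected.* Suppose $D(q)\le v$. Part 2 of Lemma 12 and Hölder's inequality give

$$\sum_iw_i(z_i)\le4t^{-(a-b)}v+4v^\theta\eta^\lambda\le W:=4\tau\left(\frac\kappa\epsilon\,\Gamma^{1/\theta}+\Gamma\right),$$

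where we used $(a-b)/b=\lambda/\theta\le1$. If $g=0$, we may take $W=4\tau(1+\Gamma)$.

The growth bound on $w_i$ implies $\min(y_i^2,1)\le w_i(z_i)/(u_iT)$. By (2), we have $V(y)\le V_0=O(1+(W/T)\log n)$ with probability $0.99$. This choice of $V_0$ gives the stated size. If the decoder rejects, set $U(q)=\infty$.

*The estimator.* The rest of the proof applies to any $q$. Let $[\cdot]$ denote projection onto the interval $X$, and define

$$\psi_i(s)=\min\{\phi([q_i+s],q_i),\ 2\kappa w_i(s)\},\qquad\pi_i(s)=\min\{1,\ w_i(s)/T\}.$$

Let $\Psi=\sum_i\psi_i(z_i)$. By part 1 of Lemma 12, the minimum changes $\phi(p_i,q_i)$ only when $\phi(p_i,q_i)\le2\kappa t^b\rho(p_i,g_i)$, and never when $g=0$. Hence

$$0\le D(q)-\Psi\le2\epsilon\tau.\tag{4}$$

When the decoder returns $\hat y$, put $\hat z_i=\zeta_i\hat y_i$ and

$$Z=\sum_{i:|\hat y_i|\ge1}\frac{\psi_i(\hat z_i)}{\pi_i(\hat z_i)}.$$

For $c=1\pm\xi/2$, let $Z_c$ be the sum of $\psi_i(z_i)/\pi_i(z_i)$ over the coordinates with $|y_i|\ge c$. Suppose $\hat y$ is accurate. Then $|\hat y_i|\ge1$ implies $|\hat z_i-z_i|\le\xi|z_i|$, so stability and the growth bound give

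$$(1-O(\epsilon))Z_{1+\xi/2}\le Z\le(1+O(\epsilon))Z_{1-\xi/2}.$$

*Concentration.* A coordinate with $w_i(z_i)\ge2T$ always contributes exactly $\psi_i(z_i)$ to $Z_c$. Any other coordinate with $z_i\ne0$ has $\psi_i(z_i)/\pi_i(z_i)\le4\kappa T$. By (2), it contributes with probability $(1\pm O(\epsilon))\pi_i(z_i)\pm1/\bar n$, and this probability is at most $2\pi_i(z_i)$. By pairwise independence,

$$EZ_c=(1\pm O(\epsilon))\Psi\pm4\kappa T,\qquad\operatorname{Var}Z_c=O(\kappa T\Psi)=O(\epsilon^2\tau\Psi).$$

Now apply Chebyshev's inequality and (4). With probability $0.95$, either the decoder rejects or $|Z-D(q)|\le C\epsilon(D(q)+\tau)$, where $C$ is an absolute constant.

Set $U(q)=(Z+C\epsilon\tau)/(1-C\epsilon)$. After rescaling $\epsilon$, both properties hold with probability $0.9$. Take the median of $O(\log(1/\delta))$ independent copies. □

*Proof of Theorem 11* We may assume $r\le1+\log_2(1/\nu)$, since further passes change the claimed bound by at most a constant factor. Put

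$$A=\min\{\alpha,\nu^{-\lambda^r}\},\qquad s=\nu^{-\lambda^r}/A,\qquad v^*=\max\{\mathrm{OPT},\nu\|p\|_b^b\}.$$

We have $\nu/n\le v^*\le2\kappa$. In parallel, run one copy of the following procedure for each power of two $v$ in $[\nu/n,4\kappa]$.

Let $\tau_j=v\nu^{-\lambda^j}/s$, so that $v\le\tau_r\le\dots\le\tau_1\le v/\nu$. In pass $j$, apply Lemma 13 with $\tau=\tau_j$ and fresh randomness.

- In pass $1$, use $g=0$ and $\eta=v/\nu$. Here $\Gamma=s$.
- Before pass $j>1$, let $g$ be the model with the least estimate $U$ in pass $j-1$. If that estimate exceeds $2\tau_{j-1}$, abandon this copy. Otherwise use $g$ and $\eta=2\tau_{j-1}$. Here $\Gamma=2^\lambda s^\theta$, so $\Gamma^{1/\theta}\le2s$.

Output the model with the least estimate in pass $r$, over all surviving copies. Choose $\delta$ for a union bound over models, passes and copies. The space is then as claimed.

Property 1 holds in the first pass of every copy. By induction it holds in each later pass, because a retained reference satisfies $d_\rho(p,g)\le D(g)\le U(g)\le2\tau_{j-1}$. Thus no copy underestimates any model, even if its guess $v$ is wrong.

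Consider the copy with $v^*\le v<2v^*$. It has $d_\rho(p,0)=\|p\|_b^b\le v/\nu$, so property 2 applies to an optimal model $q^*$ in every pass. It gives $U(q^*)\le\mathrm{OPT}+\epsilon\tau_j\le2\tau_j$, so this copy survives. The output therefore has divergence at most

$$\mathrm{OPT}+\epsilon\tau_r=\mathrm{OPT}+\epsilon Av\le(1+2\epsilon)\alpha v^*.$$

Halving $\epsilon$ completes the proof. □

We turn to the lower bound. A *histogram* is a distribution that is constant on each of a set of intervals, called buckets, which partition $[n]$.

**Theorem 14** *Let $1\le b<a\le2$. Suppose $\phi\ge\rho$ everywhere and $\phi\le\kappa_0\rho$ whenever $1/2\le x/y\le2$. Let $k,r\ge1$ be integers and $\alpha\ge1$, and suppose $\nu^{-\lambda^r}\ge C\kappa_0\alpha$ for a large absolute constant $C$. Put $\sigma=1+\lambda+\dots+\lambda^{r-1}$.*

*For some $n\le k/\nu$ there is a class of at most $n^k$ histograms, each with at most $k(2r+2)$ buckets, for which every $r$-pass algorithm that finds an $(\alpha,\nu)$-fit on streams of length at most $k/\nu$ uses*

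$$\Omega\left(\frac k{r^3}\left(\frac{\nu^{-\lambda^r}}{\kappa_0\alpha}\right)^{1/\sigma}\right)$$

*bits. This holds even if the algorithm may output a distribution outside the class.*

We reduce from $k$ copies of tree pointer jumping. Each tree has $r$ levels of branching $B$, followed by one level of branching two. A leaf is a tuple $(c,i_1,\dots,i_{r+1})\in[k]\times[B]^r\times[2]$.

Player $j\in[r+1]$ holds a table $X_j$, which assigns an independent uniform child to every node of depth $j-1$. The path in tree $c$ is given by $J_j^c=X_j(c,J_1^c,\dots,J_{j-1}^c)$. There are $r$ rounds. In each, the players write $S$ bits apiece on a blackboard, in the order $r+1,r,\dots,1$.

The next lemma is a direct-sum form of a known argument (Nisan and Wigderson 1993; Chakrabarti et al. 2008; Guha and McGregor 2008). We prove the version that we need.

**Lemma 15** *Given the final blackboard and all $J_j^c$ with $j\le r$, any guesses for the $k$ values $J_{r+1}^c$ have an expected success fraction of at most $1/2+r\sqrt{rS/(kB)}$.*

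*Proof* Fix the random coins. At the end of round $j$, let player $j$ also write $(J_j^c)_{c\in[k]}$. The player can compute these values from $X_j$ and the blackboard. Call the resulting blackboard $Z_j$, and let $Z_0$ be empty.

Given any state of the blackboard, the tables are independent. In particular, a message changes the conditional law of its sender's table only.

Let $e_j$ be the expected total variation distance between the law of $J_j^c$ given $Z_{j-1}$ and the uniform law, averaged over $c$. Then $e_1=0$.

Let $Z'$ be the blackboard in round $j$ just after player $j+1$ has written. Let $\delta_{c,i}$ be the distance from uniform of $X_{j+1}(c,J_1^c,\dots,J_{j-1}^c,i)$ given $Z'$. Player $j+1$ writes nothing between $Z'$ and $Z_j$, and player $j$ writes nothing between $Z_{j-1}$ and $Z'$. Since $0\le\delta_{c,i}\le1$,

$$e_{j+1}=\frac1k\sum_cE\,\delta_{c,J_j^c}\le e_j+\frac1{kB}\sum_{c,i}E\,\delta_{c,i}.$$

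Only the messages of player $j+1$ contribute to $I(X_{j+1};Z')$, so this information is at most $rS$. For each value of $Z'$, the last sum concerns $kB$ distinct entries of $X_{j+1}$. Their relative entropies from uniform sum to at most that of the whole table. The inequalities of Pinsker and Jensen now give $e_{j+1}\le e_j+\sqrt{rS/(kB)}$. The expected success fraction is at most $1/2+e_{r+1}$. □

*Proof of Theorem 14* Put $A=720\kappa_0\alpha$ and $B=\lfloor\frac14(\nu^{-\lambda^r}/A)^{1/\sigma}\rfloor$. Since $\sigma<2$ and $C$ is large, $B\ge2$.

*The scales.* We choose positive integers $h_{r+1},\dots,h_1$, and write $R_d=A(2B)^{r+1-d}h_d^b$. Set $h_{r+1}=1$. For $d\le r$, let $h_d$ be the least integer for which $R_d\ge(2BR_{d+1})^{1/\lambda}$. Then $(h_{d+1}/h_d)^b=2BR_{d+1}/R_d\le R_d^{-\theta}$, which means

$$(h_{d+1}/h_d)^a\le1/R_d.\tag{5}$$

In particular $h_d\ge2h_{d+1}$. By minimality, $R_d\le4(2BR_{d+1})^{1/\lambda}\le(4BR_{d+1})^{1/\lambda}$. Iterating gives $R_1^{\lambda^r}\le A(4B)^\sigma$, and hence $R_1\le1/\nu$.

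*The stream.* The domain consists of the $n=2kB^r$ leaves in lexicographic order. The leaf $\ell=(c,i_1,\dots,i_{r+1})$ receives the count

$$x_\ell=1+\sum_{j=1}^{r+1}h_j\,\mathbf 1\big[i_j\ne X_j(c,i_1,\dots,i_{j-1})\big].$$

Player $j$ inserts the $j$th term, and player $r+1$ also inserts the initial copies. The players' parts of the stream appear in their speaking order. An $r$-pass, $S$-bit algorithm thus yields a protocol as above.

The length $m$ does not depend on the tables. Every count is at most $2h_1$, so

$$n\le m\le\|\mathbf x\|_b^b\le8kB^rh_1^b\le4k/(A\nu).\tag{6}$$

*A good histogram.* In each tree, group the leaves into blocks by the level $d$ at which they first leave the path. The leaf on the path forms a block of its own. Let $q^*$ be obtained by averaging $p$ within each block.

Each block is a union of at most two intervals, and the last two blocks of a tree are singletons. So $q^*$ has at most $k(2r+2)$ buckets. The block averages do not depend on the pointers off the paths, so $q^*$ is determined by the $k$ paths. Let $Q$ consist of these at most $n^k$ histograms.

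The leaf on the path has count $1$ and its sibling has count $2$. Both are represented exactly. For $d\le r$, the block of level $d$ has at most $2B^{r+1-d}$ leaves, with counts in $[h_d,h_d+2h_{d+1}]\subseteq[h_d,2h_d]$. The function $\rho$ is homogeneous of degree $b$. By (5), this block therefore contributes at most

$$\kappa_0\cdot2B^{r+1-d}\cdot\frac{4h_{d+1}^a}{h_d^{a-b}}\le\frac{8\kappa_0}{A\,2^{r+1-d}}$$

to $m^bD(q^*)$. Summing over blocks gives $m^b\,\mathrm{OPT}\le8\kappa_0k/A$. Together with (6), this shows that any $(\alpha,\nu)$-fit $\hat q$ satisfies

$$d_\rho(\mathbf x,m\hat q)\le8\kappa_0\alpha k/A=k/90.\tag{7}$$

*Decoding.* The pointers $J_1^c,\dots,J_r^c$ identify a pair of sibling leaves. Guess that the path ends at the one to which $\hat q$ gives less mass, breaking ties arbitrarily.

If the guess is wrong, then either $m\hat q\ge3/2$ at the leaf of count $1$, or $m\hat q\le3/2$ at the leaf of count $2$. Either event contributes at least $1/9$ to the left side of (7). So at most $k/10$ guesses are wrong.

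The expected success fraction is therefore at least $\frac34\cdot\frac9{10}>\frac23$. Lemma 15 gives $S\ge kB/(36r^3)$. □

For $r=1$ we have $\sigma=1$. Theorems 11 and 14 then agree in their dependence on $\log N$, $\nu$ and $\alpha$, up to logarithmic factors and powers of the distortion.

For every $r$ we have $1/\sigma>1-\lambda\ge\lambda$. For fixed $r$, constant $\alpha>1$ and polylogarithmic distortion, the optimal exponent of $1/\nu$ in the space thus lies in $(\lambda^{r+1},\lambda^r]$. Each further pass gives a polynomial saving. In polylogarithmic space, the best approximation factor with $r$ passes is $\nu^{-\lambda^r}$, up to polylogarithmic factors.

### 4.1 Few-pass fitting for $f$-divergences

When the models have bounded precision, the parameter $\nu$ can be removed.

**Theorem 16** *Fix $\epsilon\in(0,1)$ and $c\ge2$, and let $\phi$ be Hellinger, Jensen–Shannon, triangle or Kullback–Leibler. Consider streams of length at most $m$, domains of size at most $m^c$, and models whose entries are positive fractions with denominators at most $m^c$. A $(1+\epsilon)$-fit can be found in $\log N\cdot\mathrm{poly}(\epsilon^{-1},\log m)$ bits with*

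$$\log_2\log m-\log_2\log\log m+O(1)$$

*passes. Conversely, space polylogarithmic in $m$ requires $\log_2\log m-\log_2\log\log m-O(1)$ passes, even for a class of at most $m$ histograms.*

*Proof* If $p\ne q$, then $d_\phi(p,q)\ge\|p-q\|_2^2\ge m^{-2c-2}$. With $\nu=m^{-2c-2}/2$, a $(1+\epsilon,\nu)$-fit is therefore a $(1+\epsilon)$-fit. Apply Lemma 5 and Theorem 11, with the least $r\ge1$ for which $\nu^{-2^{-r}}\le\log m$.

For the converse, we may assume $r=O(\log\log m)$. Use Theorem 14 with $k=1$ and $\nu=1/m$. The block averages of the counts there are positive multiples of $1/(2B)$, so the models have denominators at most $m^2$. Either the hypothesis of that theorem fails and $m^{2^{-r}}=O(1)$, or the space $S$ satisfies $m^{2^{-r}}=O((Sr^3)^2)$. In both cases $2^{-r}\log m=O(\log\log m)$. □

Parametric families need no assumption on precision or on small probabilities if we allow a small additive error. We give two examples for maximum likelihood.

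**Corollary 17** *Let $\mathcal M$ be the set of all $k$-bucket histograms on $[n]$, or the set of all mixtures of $k$ product distributions on $\{0,1\}^d$, where $n=2^d$ and $k\le n$. For $\epsilon,\nu\in(0,1/4)$, one can find $\hat q\in\mathcal M$ with*

$$\mathrm{KL}(p\,\|\,\hat q)\le(1+\epsilon)\inf_{q\in\mathcal M}\mathrm{KL}(p\,\|\,q)+\nu$$

*using $O(\log\log(1/\nu))$ passes and $k\cdot\mathrm{poly}(\epsilon^{-1},\log(nm/\nu))$ bits.*

*Proof* Let $w$ be a probability vector of length $\ell$, and put $L=\lceil\ell/\gamma\rceil$. The numbers $(\lfloor(1-\gamma)Lw_i\rfloor+1)/L$ sum to at most one. Adding the remainder to one of them gives a probability vector $w'\ge(1-\gamma)w$ whose entries are positive multiples of $1/L$.

Take $\gamma=\nu/(8(1+\log_2n))$. Apply this rounding to the bucket masses, or to the mixing weights and all the marginals. The divergence increases by at most $\nu/4$. The rounded class has $\log N=k\cdot\mathrm{polylog}(n/\nu)$, and by Lemma 5 its distortion is $\mathrm{polylog}(n/\nu)$. Apply Theorem 11 with $\alpha=1$ and a small constant multiple of $\nu$. □

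### 4.2 Few-pass fitting for Bregman divergences

The Bregman divergences of $z^b$ interpolate between Kullback–Leibler and $\ell_2^2$. Their pass complexity changes through the base of a logarithm.

**Theorem 18** *In the setting of Theorem 16, let $\phi$ instead be the Bregman divergence of $z^b$, for fixed $1<b<2$. Both conclusions hold with the number of passes replaced by*

$$\log_{2/(2-b)}\left(\frac{\log m}{\log\log m}\right)\pm O(1).$$

*For $b=2$, one pass suffices.*

*Proof* By Lemma 5 we have $\lambda=1-b/2$. Repeat the proof of Theorem 16 with $\lambda^r$ in place of $2^{-r}$, noting that $\|p\|_b^b\le1$. For $b=2$ we have $\lambda=0$, and Theorem 11 applies with $r=1$. □

## 5 Conclusions and open questions

Estimating a divergence and minimizing it over a known class have different thresholds in the data-stream model. Estimation needs approximate shift invariance. Minimization, for monotone divergences on count vectors, needs only the growth condition (1). For the standard divergences of Sect. 4, the failure of shift invariance costs a doubly logarithmic number of passes.

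Three questions remain. First, our algorithms enumerate the class, so their running time is exponential in the number of parameters. Can the same space and pass bounds be achieved in polynomial time for histograms, or for convex families?

Second, for $r\ge2$ the optimal space exponent lies between $\lambda^r/\sigma$ and $\lambda^r$. For Hellinger with two passes, this is the range from $1/6$ to $1/4$. What is its value, and does it change when deletions are allowed?

Third, the lower bound in Theorem 7 uses monotonicity, and uses models whose total mass may differ from that of the data. What is the zero–one law without monotonicity, or when all models must be normalized?
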